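# Efficiency without Equilibrium in Network Formation Games with Heterogeneous Players and Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Internet formation game of Meirom, Mannor and Orda with monetary transfers, for $N$ players with arbitrary importances and link costs. Myopic play in this game can cycle forever. We prove that it is efficient nonetheless. Let players, or pairs of players, act in uniformly random order from any connected network. Write $W$ for the total importance and $c$ for the largest link cost. At every time after $\ln N$ rounds, the expected social cost is within a constant factor of the optimum, provided that some player has importance at least $c$, or that $c\le W/N^{\varepsilon}$ for a fixed $\varepsilon>0$. If we assume only that $c\le W$, or that the link costs have a bounded ratio, the factor is $2^{O(\sqrt{\log N})}$, which is tight up to the constant in the exponent. The same upper bounds hold for the unilateral game of Fabrikant et al. under random single-link revisions.

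## 1 Introduction

The Internet is built by independent Autonomous Systems (ASs), which keep signing and cancelling contracts. Network formation games try to explain why this process produces a good network. The usual explanation is a bound on the price of anarchy, and such a bound applies only once the players have stopped moving.

The equilibria have been studied in depth. In the game of Fabrikant et al. [9], $N$ identical players buy links unilaterally at price $\alpha$. Demaine et al. [8] proved that its price of anarchy is constant for $\alpha\le N^{1-\varepsilon}$, and obtained the general bound $2^{O(\sqrt{\log N})}$. Alimi et al. [2] recently showed that no constant bound holds for all $\alpha$. When both ends must consent to a link and no transfers are allowed, the price of anarchy can be polynomial in $N$ [7, 8].

Much less is known about the dynamics. Convergence has been proved in restricted settings, such as swaps on trees [15] or games in which links are only added [6]. In general, best responses can cycle, as Kawald and Lenzner showed [13]. For other classes of games there are efficiency guarantees that need no convergence, through sink equilibria [10], dynamic inefficiency [3] and smoothness [18], even with a changing population [16]. We know of no comparable guarantee for distance-based network formation. The obstacle is that a player may remove a link that is of little use to itself but carries the traffic of many others.

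Meirom, Mannor and Orda [17] argued that the AS network may never reach an equilibrium, and that its players differ greatly in importance. They introduced a game with major and minor players, with or without transfers, and showed that play starting from an empty network converges to nearly optimal topologies. Their proofs follow an explicit family of cliques, stars and lines. They left general distributions of importance as an open question.

This paper bounds the cost of the network during play, for any distribution of importance, whether or not play converges. The bounds are governed by one integer $h\le\lceil\sqrt{\log N}\rceil$, which is small when links are affordable (Definition 2). Our contributions are the following.

- With transfers and a uniformly random order, from any connected network, the expected social cost is $2^{O(h)}$ times the optimum at every time after $\ln N$ rounds. This assumes that no link cost exceeds the total importance, or that link costs have a bounded ratio (Theorem 13). If some player's importance is at least every link cost, the factor is an absolute constant.
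- With transfers, a single turn of any one player already bounds the diameter of the whole network, in any playing order (Theorem 6).
- The exponential dependence on $h$ is necessary, and so are the transfers. Moreover, play may be unable to reach any stable network (Proposition 8, Examples 9 and 12).
- The cost bound also holds for the unilateral game under random single-link revisions (Theorem 17). With transfers and affordable links, it survives the replacement of the active player at every turn, if the total importance stays within a factor of two (Proposition 18).

Our absolute constants are large, so we do not recover the sharp ratios that [17] obtains for two types.

Section 2 describes the model. Section 3 proves inequalities that hold in every connected network, and Section 4 applies them to the dynamics. Section 5 gives the two extensions, and Section 6 concludes. The lower bound construction is in the appendix.

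## 2 Model

There are $N\ge3$ players, forming the nodes of an undirected network $G$. Player $i$ has an *importance* $w_i>0$ and a *link cost* $c_i>0$. We write
$$W=\sum_i w_i,\qquad w_{\max}=\max_i w_i,\qquad c=\max_i c_i,\qquad c_{\min}=\min_i c_i .$$
The hop distance is $d(i,j)$, or $d_G(i,j)$, and it is infinite between different components. The symbol $\log$ denotes the binary logarithm.

### 2.1 Basic model

**Definition 1.** The cost of player $i$ is
$$C(i)=c_i\deg(i)+D_i,\qquad\text{where } D_i=\sum_z w_z\,d(i,z).$$
The *price* of a link $ij$ is $c_i+c_j$. The *social cost* is $\mathcal S=\sum_iC(i)=\Phi+\Lambda$, where $\Phi=\sum_iD_i$ and $\Lambda$ is the total price of the links.

The game of [17] is the case of two types, with importances $A$ and $1$. A connected network has at least $N-1$ links, so the minimum social cost satisfies
$$\mathcal S_{optimal}\ge (N-1)(W+c_{\min}).\tag{1}$$

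**Definition 2.** Let $h$ be the least positive integer such that
$$2^h w_{\max}\ge c\qquad\text{or}\qquad N^{1/h}\le 2^h\max\{1,W/c\}.\tag{2}$$
Set
$$\lambda=\lceil c/W\rceil,\qquad \kappa=\frac{W+c}{W+c_{\min}},\qquad Q=2^{h+2},\qquad K=2^{17}Q^2\lambda .$$

We always have $h\le\lceil\sqrt{\log N}\rceil$. Also, $h\le\lceil1/\varepsilon\rceil$ if $c\le W/N^\varepsilon$, and $h=1$ if $c\le w_{\max}$. The parameter $\kappa$ is at most $\min\{c/c_{\min},\,1+c/W\}$.

### 2.2 Utility transfer

With transfers, the two ends of a link can share its price as they wish. The fate of the link then depends only on their joint benefit [4, 12, 17]. Payments cancel in the social cost, so we need not specify them.

**Definition 3.** Let $G$ be connected, and let $G+ij$ and $G-ij$ denote $G$ with and without the link $ij$. The *worth of $ij$ to $i$* is
$$v_i(ij)=D_i(G-ij)-D_i(G+ij),$$
which is infinite for a bridge. The *worth* of the link is $v_i(ij)+v_j(ij)$.

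A link is *profitable* if its worth exceeds its price, and *unprofitable* if its worth is below its price. The network is *stable* if no absent link is profitable and no present link is unprofitable. An absent link is *urgent* if it is worth more than $2c$ to one of its ends.

Every urgent link is profitable. The following facts are standard; compare [1, 8].

**Lemma 4.** *Let $G$ be connected, with diameter $\Delta$.*

*a) If $ij$ is absent, then $v_i(ij)=\sum_z w_z\,(d(i,z)-d(j,z)-1)^+$.*

*b) If a link lies on a cycle of length at most $\ell$, then its removal increases no distance by more than $\ell-2$, and its worth is at most $(\ell-2)W$. The worths to $i$ of all such links at $i$ sum to at most $(\ell-2)W$.*

*c) Every link that is not a bridge lies on a cycle of length at most $2\Delta+1$.*

*Proof.* Part (a) is immediate. For (b), reroute along the cycle. Removing $ij$ increases $d(i,z)$ only if every shortest path from $i$ to $z$ starts with $ij$. For a given $z$, this holds for at most one link at $i$, and for at most one end of a given link.

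For (c), take a breadth-first tree rooted at $i$. It contains $ij$. Some other link leaves the subtree of $j$, and this link closes the required cycle. ∎

## 3 Static analysis

In this section we show that a network of large diameter has many urgent links, and that together they are very valuable to society. We then give lower bounds on the price of anarchy.

### 3.1 Shortcuts

The known diameter bounds grow balls around all nodes, and so use a condition at every node [8, 14]. The next lemma has the same doubling of scales, but it assumes no stability.

The idea is to walk from a player $x$ towards $h$ random destinations in turn, halving the length of the walk each time. Unless we pass a player that needs a link to $r$, we end at a player that is closer than $r$ to all $h$ destinations. As there are only $N$ players, one of them must be closer than $r$ to a large share of the destinations, and then $r$ needs a link to it.

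**Lemma 5.** *Let $G$ be connected, let $k\ge Q\lambda$ be an integer, and let $d(r,x)\ge Qk$. Then there are at least $k$ players $y$ such that $d(x,y)<Qk$ and the link $ry$ is urgent.*

*Proof.* Let $Y$ be the set of players within distance $(Q-4)k$ of $x$. For $y\in Y$ define
$$\mathrm{Near}(y)=\{z: d(y,z)\le d(r,z)-2k\},\qquad \mathrm{Far}(y)=\{z: d(y,z)\ge d(r,z)+2k\}.$$

It suffices to find $y^*\in Y$ for which one of these sets has total importance above $2c/k$. Indeed, at least $k$ players $y$ lie within distance $k-1$ of $y^*$, and they satisfy $d(x,y)<Qk$. For each of them, the link $ry$ saves $r$ at least $k$ hops to every member of $\mathrm{Near}(y^*)$, and saves $y$ at least $k$ hops to every member of $\mathrm{Far}(y^*)$. Hence the link is absent and urgent.

Suppose, then, that all these sets have importance at most $2c/k$. Put $\ell_i=4k\,2^{h-i}$ for $1\le i\le h$, so that
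$$\sum_i\ell_i=(Q-4)k,\qquad \sum_{j>i}\ell_j=\ell_i-4k .$$
Given players $z_1,\dots,z_h$, set $y_0=x$. Obtain $y_i$ from $y_{i-1}$ by taking $\ell_i$ steps along a fixed shortest path to $z_i$, stopping early if $z_i$ is reached. Every $y_i$ lies in $Y$. We claim that
$$z_i\notin \mathrm{Far}(y_{i-1})\quad\Longrightarrow\quad z_i\in \mathrm{Near}(y_h).\tag{3}$$
If $y_i=z_i$, then
$$d(r,z_i)\ge Qk-\sum_{j\le i}\ell_j=4k+\sum_{j>i}\ell_j\ge 4k+d(y_h,z_i).$$
Otherwise all $\ell_i$ steps were taken, and
$$d(y_h,z_i)\le d(y_{i-1},z_i)-\ell_i+\sum_{j>i}\ell_j=d(y_{i-1},z_i)-4k<d(r,z_i)-2k.$$
This proves (3).

If the first condition in (2) holds, then $2c/k<w_{\max}$. A most important player therefore belongs to none of the sets. Taking every $z_i$ to be this player contradicts (3).

If the second condition holds, put $q=2c/(kW)$. Since $\lambda W/c\ge\max\{1,W/c\}$, we have $q\le 1/(2N^{1/h})<1/2$. Draw the $z_i$ independently, choosing $z$ with probability $w_z/W$. The player $y_{i-1}$ depends only on the earlier draws. So the premise of (3) holds for all $i$ with probability at least $(1-q)^h>2^{-h}$. On the other hand, the probability that some set $\mathrm{Near}(y)$, $y\in Y$, contains all the $z_i$ is at most $Nq^h\le2^{-h}$. This again contradicts (3). ∎

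**Theorem 6.** *Let $G$ be connected. If there is one player $r$ at which no absent link is profitable, then the diameter of $G$ is less than $2Q^2\lambda=32\cdot4^h\lceil c/W\rceil$.*

*Proof.* No link at $r$ is urgent. By Lemma 5 with $k=Q\lambda$, every player is at distance less than $Q^2\lambda$ from $r$. ∎

One player suffices because, with transfers, it also forms the links that the others need. For example, if all importances are at least $1$ and $N\ge c^2$, then $h\le2$ and $\lambda=1$, so the diameter is bounded by an absolute constant.

### 3.2 The social value of urgent links

In Section 4 we will see that the increases of $\Phi$ caused by removing single non-bridge links sum to at most $2NW\Delta^2$. The corresponding sum of gains over urgent links grows like $\Delta^3$, and so it dominates once the diameter is large.

**Lemma 7.** *If $G$ is connected and has diameter $\Delta\ge K$, then*
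$$\sum_{e\text{ urgent}}\big(\Phi(G)-\Phi(G+e)\big)\ \ge\ \frac{NW\Delta^3}{2^{17}Q}\ \ge\ 8NW\Delta^2 .$$

*Proof.* Let $k=\lfloor\Delta/(20Q)\rfloor$ and $s=Qk$. Then $k\ge Q\lambda$ and $k\ge\Delta/(40Q)$. Fix a destination $z$, and for $u\in\{s,3s\}$ let
$$R_u=\{r:d(r,z)\le u\},\qquad X_u=\{x:d(x,z)\ge3u\}.$$
Some player is at distance at least $\Delta/2\ge10s$ from $z$. A shortest path to it shows that $|R_s|\ge s$ and $|X_{3s}|\ge s$. The sets $X_s$ and $R_{3s}$ together contain all players, so one of them has at least $N/2$ members. We can therefore choose $u\in\{s,3s\}$ with $|R_u||X_u|\ge sN/2$.

Let $x\in X_u$ and $r\in R_u$. Then $d(r,x)\ge2u\ge Qk$, so Lemma 5 gives $k$ urgent links $ry$ with $d(x,y)\le s-1$. Each of them brings $x$ within distance $s+u\le2u$ of $z$, and thus reduces $d(x,z)$ by at least $s$. For a fixed $x$ these $k|R_u|$ links are distinct, because $y\notin R_u$. Consequently,
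$$\sum_{e\text{ urgent}}\ \sum_x\big(d_G(x,z)-d_{G+e}(x,z)\big)\ \ge\ \frac{sN}{2}\,ks=\frac{NQ^2k^3}{2}\ \ge\ \frac{N\Delta^3}{2^{17}Q}.$$
Multiply by $w_z$ and sum over $z$. The last inequality of the lemma follows from $\Delta\ge K\ge2^{20}Q$. ∎

### 3.3 Price of Anarchy

Myopic players stay in a stable network, so poor stable networks limit any dynamic guarantee. The next proposition, proved in the appendix, shows that an exponential dependence on $h$ cannot be avoided.

**Proposition 8.** *For all integers $L\ge4$ and $b\ge3$ there is an instance with $bL\le N\le(bL)^{O(\log L)}$ and $W/c\ge b/2$ that has a stable network with $\mathcal S\ge (L/4)\,\mathcal S_{optimal}$.*

These instances have $\kappa\le2$ and $h=O(\log L)$, so the ratio is $2^{\Omega(h)}$ as $L$ grows. For $b=3$ it is $2^{\Omega(\sqrt{\log N})}$. For $b\ge L$ we have $W/c\ge N^{\Omega(1/\log L)}$. Thus, for every small $\varepsilon$, there are arbitrarily large instances with $c\le W/N^\varepsilon$ and ratio $2^{\Omega(1/\varepsilon)}$.

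Without transfers there is no bound in terms of $h$ and $\kappa$ at all.

**Example 9.** Let all link costs be $1$. Arrange the players on a path, with importance $2$ at one end and $N^{-2}$ elsewhere, so that $h=\kappa=1$. Every link is a bridge. Every absent link is worth less than $1$ to the end that is nearer to the important player, and without a payment that end refuses it. The path has social cost $\Omega(N^2)$, whereas a star costs $O(N)$.

## 4 Dynamics

### 4.1 Setup & Definitions

Play starts from an arbitrary connected network $G_0$, and $G_t$ denotes the network after $t$ steps. We consider two rules. The first follows the turns of [17].

**Definition 10 (Random turns).** At each step a uniformly random player $r$ takes a turn, which has two phases.

1. The player changes its own links in any way that ends in a connected network $H$ in which none of its links is unprofitable.
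2. It then adds profitable links at $r$, one at a time and in any order, until none is left.

A *round* consists of $M=N$ steps.

Such a turn always exists, since $r$ can remove unprofitable links one at a time in the first phase. The definition includes every turn that ends because $r$ has no link left to add or remove; the second phase is then empty. It allows temporary disconnection, as in Dynamic Rule #2a of [17], as well as the greedy play of Rule #2b.

The second rule is the process of Watts [20] and of Jackson and Watts [11], with transfers and without noise.

**Definition 11 (Random meetings).** At each step a uniformly random pair of players meets. After the meeting their link is present if it is profitable, and absent if it is unprofitable. Ties are resolved arbitrarily. A *round* consists of $M=\binom N2$ steps.

Under both rules, every $G_t$ is connected. The free choices may be made by an adversary who knows the past but not the future draws. Play need not converge, even with three levels of importance.

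**Example 12.** Take a tree with a root of importance $100$ and three leaves $x_1,x_2,x_3$ at depth $3$. The leaves $x_1,x_2$ have different parents and a common grandparent, and $x_3$ lies on a separate branch. There are nine players. Player $x_1$ has importance $1$, and the other seven non-root players have importance $10^{-3}$. A player at depth $g\le2$ has link cost $250-100g$. The link costs of $x_1,x_2,x_3$ are $4$, $1$ and $1/2$.

Let $e=x_1x_3$ and $f=x_2x_3$, and consider the tree together with any subset of $\{e,f\}$. The seven light destinations contribute less than $0.1$ to any finite worth.

- Removing the tree link above a player at depth $g$ increases its distance to the root by at least $7-2g$. For $g=1,2,3$ the worth is at least $500,300,100$, and the price is at most $400,200,54$. These links stay.
- An absent link whose upper end has depth $g\le2$ is worth less than $100(2-g)+6$, which is below its price. The link $x_1x_2$ is worth less than $3.1$ and has price $5$.
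- Up to an error of $0.1$, the link $e$ is worth $5$ without $f$ and $4$ with $f$. Its price is $4.5$.
- Up to the same error, the link $f$ is worth $1$ without $e$ and $2$ with $e$. Its price is $1.5$.

Exactly one improving change is available in each of the four networks. Players who make only improving changes are trapped in the cycle $\emptyset\to\{e\}\to\{e,f\}\to\{f\}\to\emptyset$.

### 4.2 Results

**Theorem 13.** *There is an absolute constant $C_0$ with the following property. Consider the game with transfers, with arbitrary importances and link costs, played by random turns or by random meetings from any connected network. Then, at every step $t\ge M\ln N$,*
$$\mathbb E\,\mathcal S(G_t)\ \le\ C_0\,\kappa^2\,32^{h}\,\mathcal S_{optimal}.$$

**Corollary 14.** *In this setting, the ratio $\mathbb E\,\mathcal S(G_t)/\mathcal S_{optimal}$ is*

*a) $O(1)$ if $c\le w_{\max}$;*

*b) $2^{O(1/\varepsilon)}$ if $c\le W/N^\varepsilon$, where $0<\varepsilon\le1$;*

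*c) $2^{O(\sqrt{\log N})}$ if $c\le W$ or $c/c_{\min}=O(1)$.*

The proof does not track the topology. For each rule we show that a quantity between $\mathcal S$ and $2\mathcal S$ decreases in expectation whenever it is large. New links are paid for by the decrease in $\Phi$ that they cause. The harm done by removals is limited, because a random step rarely touches a given shortest path.

Below, a prime marks a value after one step, and expectations are conditional on the past.

**Lemma 15.** *Under random turns, if $G$ has diameter at most $K$, then*
$$N\,\mathbb E[\mathcal S'-\mathcal S]\le-\mathcal S+4cN+4NWK^2 .$$

*Proof.* Before the active player is drawn, fix a breadth-first tree $T$ of $G$ and a shortest path $P_{yz}$ for every ordered pair $(y,z)$. For a player $r$, let $\tau_r$ be its degree in $T$, let $\Lambda_r$ be the total price of its links in $G$, and let
$$\beta_r=\sum_{(y,z):\,r\in P_{yz}}w_z .$$
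For a uniformly random $r$,
$$\mathbb E\,\tau_r<2,\qquad \mathbb E\,\Lambda_r=2\Lambda/N,\qquad \mathbb E\,\beta_r\le(K+1)W.\tag{4}$$

Now let $r$ play, passing through $H$ and ending in $G'$. By Theorem 6, $G'$ has diameter at most $K$. We bound the total price $\Lambda'_r$ of the links of $r$ in $G'$.

Order these links with those of $H$ first, followed by the others in order of addition. For a link $ry$, let $H_y=H$ if the link belongs to $H$, and otherwise let $H_y$ be the network just after its addition. Then $H_y\subseteq G'$, and in $H_y$ the link is worth at least its price.

The forest $T-r$ is untouched by the turn. It has $\tau_r$ components, each of diameter at most $2K$. Set aside the first link of $r$ into each component. These links have total price at most $2c\tau_r$. Every remaining link $ry$ lies on a cycle of length at most $2K+2$ in $H_y$. We bound the worths of the remaining links, each evaluated in its own network $H_y$.

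*Worth to $r$.* By Lemma 4(b), the links that belong to $H$ contribute at most $2KW$. The later additions decrease $D_r$ one after another, so they contribute at most $D_r(H)$. A shortest path of $H$ contains at most $2K+1$ nodes of each component of $T-r$. Hence $D_r(H)\le3KW\tau_r$.

*Worth to the partners.* Let $\theta_{yz}$ be the increase in $d(y,z)$ when $ry$ is removed from $H_y$. If $r\notin P_{yz}$, this path is present throughout the turn, so
$$\theta_{yz}\le d_G(y,z)-d_{G'}(y,z).$$
If $r\in P_{yz}$, then by Lemma 4(b),
$$\theta_{yz}\le2K\le 3K+d_G(y,z)-d_{G'}(y,z).$$
The right-hand side is nonnegative in both cases, whether or not $y$ is a partner of $r$. We may therefore multiply by $w_z$ and sum over all pairs. The total worth to the partners is at most $\Phi-\Phi'+3K\beta_r$.

Since $\mathcal S'-\mathcal S=\Phi'-\Phi+\Lambda'_r-\Lambda_r$, these bounds give
$$\mathcal S'-\mathcal S\le-\Lambda_r+(2c+3KW)\tau_r+2KW+3K\beta_r.\tag{5}$$
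Take expectations using (4), and note that $2\Lambda\ge\mathcal S-NWK$. We obtain
$$N\,\mathbb E[\mathcal S'-\mathcal S]\le-\mathcal S+4cN+NW(3K^2+12K),$$
and $K\ge12$ completes the proof. ∎

Under random meetings, no step guarantees a small diameter. Lemma 7 takes the place of Theorem 6.

**Lemma 16.** *Let $F=2\Phi+\Lambda$ and $\varphi=\Phi/(NW)$. Under random meetings, in every connected network,*
$$M\,\mathbb E[F'-F]\le-F+2cN+8NWK^2,\tag{6}$$
$$M\,\mathbb E[\varphi'-\varphi]\le14K^2-12K\varphi.\tag{7}$$

*Proof.* An expected change multiplied by $M$ is the sum of the changes over all possible meetings. Let $\Delta$ be the diameter, so that $\Phi\le NW\Delta$. Let $\Gamma$ be the sum of the decreases of $\Phi$ over the meetings that form a new link. Every urgent link is formed when its ends meet. By Lemma 7,
$$\Gamma\ge8NW(\Delta^2-K^2),\tag{8}$$
and this is trivially true when $\Delta<K$.

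Bridges are never removed. For a pair $(x,z)$, only the at most $\Delta$ links of a fixed shortest path can increase $d(x,z)$ when removed. By Lemma 4, each increases it by at most $2\Delta$. Therefore
$$M\,\mathbb E[\Phi'-\Phi]\le2NW\Delta^2-\Gamma.\tag{9}$$

The price of a new link is at most its worth, which is at most the decrease in $\Phi$ that it causes. New links thus contribute at most $\Gamma$ to $M\,\mathbb E[\Lambda'-\Lambda]$.

Meetings on present links contribute $-\Lambda$, plus the prices of the links that survive their meeting. Surviving bridges account for at most $2cN$. Every other surviving link is worth at least its price, and by Lemma 4(b,c) these worths sum to at most $2NW\Delta$. Hence
$$M\,\mathbb E[\Lambda'-\Lambda]\le\Gamma-\Lambda+2cN+2NW\Delta.\tag{10}$$

Add twice (9) to (10), and use $-\Lambda\le-F+2NW\Delta$. This gives
$$M\,\mathbb E[F'-F]\le-F+2cN+8NW\Delta^2-\Gamma,$$
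and (6) follows from (8). Finally, (8) and (9) give
$$M\,\mathbb E[\varphi'-\varphi]\le8K^2-6\Delta^2\le8K^2-6\varphi^2\le14K^2-12K\varphi.\qquad∎$$

*Proof of Theorem 13.* Fix $t\ge M\ln N$. Note that $K=O(4^h\lambda)$. By (1) and $\lambda W\le W+c$,
$$cN\le NW\lambda=O(\kappa\,\mathcal S_{optimal}).\tag{11}$$

**Case 1: $c_{\min}\le2^hW$.** Let $F=\mathcal S$ for turns and $F=2\Phi+\Lambda$ for meetings. Under turns, the diameter is at most $K$ after every step, by Theorem 6. So for both rules and every $j\ge1$, Lemmas 15 and 16 give
$$\mathbb E F_{j+1}\le\Big(1-\frac1M\Big)\mathbb E F_j+\frac{4cN+8NWK^2}{M}.$$
Every connected network has $F\le N^2(2W+c)$, and $(1-1/M)^{t-1}\le2/N$. Since $c\le\lambda W\le KW$, it follows that
$$\mathbb E\,\mathcal S(G_t)\le\mathbb E F_t=O(NWK^2)=O(16^h\lambda\cdot NW\lambda).$$
In this case $\lambda\le\kappa(1+c_{\min}/W)\le2^{h+1}\kappa$. Together with (11), this proves the bound.

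**Case 2: $c_{\min}>2^hW$.** The first condition in (2) fails and $W<c$, so $N^{1/h}\le2^h$. We bound distances and links separately.

Under turns, $\varphi_t\le K$ by Theorem 6. Under meetings with $12K\le M$, iterating (7) gives
$$\mathbb E\varphi_t\le N(1-12K/M)^t+7K/6\le1+7K/6.$$
If $12K>M$, then $\varphi_t\le N-1\le M<12K$. In all cases, $\mathbb E\,\Phi(G_t)=O(NWK)=O(4^h\kappa\,\mathcal S_{optimal})$.

Call a link of $G_t$ *reviewed* if its ends have met, or, under turns, if one of its ends has played. A given pair escapes review with probability at most $(1-1/M)^t\le1/N$. So the expected number of unreviewed links is at most $N$.

For every reviewed link there is a moment in its last review at which it was present and worth at least its price, and after which it was not removed. Consider a cycle of $\ell$ reviewed links, and take the link for which this moment is latest. The whole cycle was present at that moment, so Lemma 4(b) gives $c_{\min}\le(\ell-2)W$. Hence $\ell>2^h\ge2h$.

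A graph on $N$ nodes with no cycle of length at most $2h$ has at most $N+N^{1+1/h}$ edges. This is the usual Moore bound: otherwise some subgraph has minimum degree above $1+N^{1/h}$, and its paths of length $h$ from one node have more than $N$ distinct ends. Therefore
$$\mathbb E\,\Lambda(G_t)\le2cN(2+2^h)=O(2^h\kappa\,\mathcal S_{optimal}).\qquad∎$$

If the free choices depend only on the current network, play is a Markov chain, and the theorem applies to each of its stationary distributions. It therefore also bounds the analogue of the price of sinking [10] for these dynamics.

The logarithmic number of rounds is necessary. Let all link costs be $1$, give one player importance $1$ and the others importance $1/N$, and start from the complete graph. Then $h=\kappa=1$ and $\mathcal S_{optimal}=O(N)$. After $\rho$ rounds, the expected number of unreviewed links is still at least $\binom N2e^{-O(\rho)}$.

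## 5 Extensions

### 5.1 Unilateral link formation

In the unilateral game, player $i$ may buy a link to any other player for $c_i$, without consent. Its cost is $D_i$ plus its purchases. At a random meeting of $i$ and $j$, the two decide one after the other whether to pay for $ij$. Each minimizes its own cost, with all other purchases fixed.

**Theorem 17.** *The bound of Theorem 13 holds for the unilateral game under random meetings, from any connected network. In particular, consider the game of Fabrikant et al., where $w_i=1$ and $c_i=\alpha$. At every step $t\ge\binom N2\ln N$, the expected social cost is at most $2^{O(\sqrt{\log N})}$ times the optimum. If $\alpha\le N^{1-\varepsilon}$ with $0<\varepsilon\le1$, the factor is $2^{O(1/\varepsilon)}$.*

*Proof.* Define the price of a present link as the total amount paid for it. It lies in $[c_{\min},2c]$, and (1) remains valid. Lemma 16 and the proof of Theorem 13 use only three further properties of a meeting.

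1. An urgent link is formed. This holds because one of its ends values it above its own link cost.
2. A bridge is kept. This holds because its last remaining buyer does not drop it.
3. A link that is present after the meeting is worth at least the price then paid for it. This holds because it has exactly one buyer, who has just chosen to pay. ∎

Thus the bounds of [8] extend, in their asymptotic form, from equilibria to this process. The strict equilibria of [2] are fixed points of the process, so no constant bound holds for all $\alpha$. For $\alpha>(1+\varepsilon)N$, Nash equilibria are known to be within a constant factor of the optimum [5], and there our dynamic bound is weaker than the static one.

### 5.2 Arrivals and departures

We return to the game with transfers under random turns. We now allow the active player to leave, losing all its links. A newcomer takes its place and plays the turn. An adversary decides when this happens, and chooses the newcomer's importance and link cost.

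**Proposition 18.** *Suppose that all link costs stay at most $c$, and that the total importance $W_t$ stays in $[W,2W]$, where $W\ge c$. Let $h$ be a positive integer with $N^{1/h}\le2^hW/c$. Then, at every step $t\ge N\ln N$, the expected ratio between the social cost and the current optimum is $O(16^h)$.*

*Proof.* Take $\lambda=1$. Lemma 5 and Theorem 6 use neither the minimality of $h$ nor the fact that some player has link cost exactly $c$. So the diameter is at most $K$ after every turn.

Consider any turn after the first, in which the importance of $r$ changes from $w_r$ to $w'_r$. Repeat the proof of (5) with the new importances. The change increases the value of $\Phi$ in the old network by at most $NKw'_r$, and it increases $\beta_r$ by at most $Nw'_r$. Thus (5) holds with $2W$ in place of $W$ and with an additional term $4NKw'_r$.

We have $w'_r=W_{t+1}-W_t+w_r$ and $\mathbb E\,w_r\le2W/N$. Put $F_t=\mathcal S(G_t)-4NKW_t$. Averaging as in Lemma 15 gives
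$$\mathbb E F_{t+1}\le\mathbb E F_t-\frac{\mathbb E\,\mathcal S(G_t)}{N}+O(WK^2)\le\Big(1-\frac1N\Big)\mathbb E F_t+O(WK^2).$$
Since $F_1=O(N^2W)$, for $t\ge N\ln N$ we obtain
$$\mathbb E\,\mathcal S(G_t)\le\mathbb E F_t+8NKW=O(16^hNW).$$
The current optimum is always at least $(N-1)W$. ∎

## 6 Conclusions

A network built by selfish players need not settle in order to be efficient. With transfers, affordable links and a random order of play, the expected social cost comes within a constant factor of the optimum in logarithmically many rounds, and stays there. This holds for any connected initial network and any number of tiers. The reason is that the total benefit of the missing shortcuts grows faster with the diameter than the total harm of the possible removals.

Three questions remain open. Our diameter bound for turns holds in any order, but our bound on the link cost uses randomness, and we do not know whether an adversarial order can sustain an expensive network. In the unilateral game we treat single-link revisions, and full best responses are not covered. Finally, it would be interesting to determine the true constant when links are cheap.

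## Appendix: Proof of Proposition 8

We build a network in which every player is at nearly the same large distance from almost all important destinations, while every link is indispensable for many of them. The first feature, and its exponential scale, are modelled on the Hanoi graphs of [14]. The second follows the "private targets" of [2]. Our connectors play a role similar to the subdivision vertices of [19].

**Profiles.** Let $m=100L$, and let $Z$ be a set of $bm$ symbols. Give each symbol $z$ a colour $\chi(z)\in\{1,\dots,b\}$, with $m$ symbols of each colour. Write $e_z$ for the unit vector at $z$. Set $a_1=a_2=1$ and $a_i=(3/2)^{i-3}$ for $i\ge3$. This sequence is nondecreasing, and
$$a_1+\dots+a_j=2a_{j+1}\qquad(j\ge2).\tag{12}$$

For $\pi:Z\to\{0,\dots,L\}$, let $\|\pi\|$ be the minimum of $\sum_z a_{\sigma(z)}\pi(z)$ over all assignments $\sigma$ of distinct positive integers to the symbols in the support of $\pi$. Call $\pi$ a *profile* if $\|\pi\|\le L+1$. The entries of a profile sum to at most $L+1$, and $O(\log L)$ of them are nonzero. There are therefore $(bL)^{O(\log L)}$ profiles.

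**States.** The first kind of player is a *state*. It is a pair $y=(\pi,\gamma)$ of a profile and a colour. For distinct symbols $z,z'$ we exclude

- the pairs $(Le_z+e_{z'},\gamma)$, for every $\gamma$;
- the pair $((L-1)e_z+2e_{z'},\ \chi(z'))$.

Every excluded pair has $\|\pi\|=L+1$. The *height* of the state $y$ at $z$ is
$$\delta_y(z)=\max\{\pi(z),\ \mathbf 1[\chi(z)=\gamma]\}.$$

**Connectors.** The second kind of player is a *connector*. Each connector is adjacent to exactly one state of each colour, and there are no other links.

Every symbol $z$ is a connector, adjacent to the $b$ states $(Le_z,\gamma)$. These are exactly the states of height $L$ at $z$.

There is one more connector for each state $y=(\pi,\gamma)$ and each $z$ with $\delta_y(z)<L$. To define it, put
$$\pi'(z)=\delta_y(z)+1,\qquad \pi'(z')=(\pi(z')-1)^+\quad(z'\ne z).$$

We check that $\pi'$ is a profile. Let $j$ be the size of the support of $\pi$. If $j\le1$, then $\pi'$ has at most two nonzero entries, and their sum is at most $L+1$. If $j\ge2$, keep an optimal assignment of the positions $1,\dots,j$ for $\pi$. If $z$ holds position $i$, then by (12) the weighted sum changes by $2a_i-2a_{j+1}\le0$. Otherwise $\pi'(z)\le2$, and giving $z$ position $j+1$ does not increase the sum, again by (12).

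Next we choose a *successor* $y'$ whose colour differs from $\gamma$.

- Suppose that $\pi'=Le_u+e_{u'}$ for distinct $u,u'$. Then $u=z$, and $\|\pi\|\le L+1$ forces $\pi=(L-1)e_z+2e_{u'}$. Since $y$ is a state, $\gamma\ne\chi(u')$. Take $y'=(Le_z,\chi(u'))$.
- Otherwise at most one colour is excluded for $\pi'$. As $b\ge3$, we can take a state $y'=(\pi',\gamma')$ with $\gamma'\ne\gamma$.

In both cases, the height of $y'$ is the maximum of $\pi'$ and the indicator of its colour. The new connector is adjacent to $y$, to $y'$, and to $(\pi'-e_z,\gamma'')$ for each remaining colour $\gamma''$. These last pairs are states because $\|\pi'-e_z\|\le L$. Altogether, $bL\le N\le(bL)^{O(\log L)}$.

**Distances.** The heights of two neighbours of a connector differ by at most one at every symbol. This is clear for the connectors in $Z$. For the connector just defined, the heights at $z$ lie in $\{\delta_y(z),\delta_y(z)+1\}$, and those at $z'\ne z$ lie in $\{\pi'(z'),\pi'(z')+1\}$.

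Thus two hops raise the height at $z$ by at most one, and moving to the successor raises it by exactly one. It follows that the network is connected, and that
$$d(y,z)=2\big(L-\delta_y(z)\big)+1\tag{13}$$
for every state $y$ and every $z\in Z$.

For a state $u$ of colour $\gamma$, let $\pi_u$ be its profile and put $B_u(z)=2L+1-2\cdot\mathbf 1[\chi(z)=\gamma]$. For a connector $u$, let $\pi_u$ be the coordinatewise maximum of the profiles of its neighbours and put $B_u(z)=2L$. Every connector has a neighbour of colour $\chi(z)$. So (13) and the construction give, for every player $u$,
$$B_u(z)-2\pi_u(z)\le d(u,z)\le B_u(z),\qquad \sum_{z\in Z}2\pi_u(z)\le4(L+1)\le5L.\tag{14}$$

**Stability.** Give the members of $Z$ importance $1$, and all other players importance $N^{-2}$. Give states link cost $120L$ and connectors link cost $40L$. Then $bm\le W\le bm+1$ and $W/c\ge b/2$.

Consider an absent link $uu'$. The destinations outside $Z$ contribute at most $1$ to its worth. By Lemma 4(a) and (14), its worth is at most
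$$\sum_{z\in Z}\big(|B_u(z)-B_{u'}(z)|-1\big)^++10L+1.$$
If both ends are states, this is at most $2m+10L+1=210L+1$, and the price is $240L$. Otherwise it equals $10L+1$, and the price is at least $80L$. Every absent link is therefore unprofitable.

Now consider a link between a connector $u$ and a state $y$ of colour $\gamma$. At least $m-3L=97L$ symbols $z$ have colour $\gamma$ and $\pi_u(z)=0$. For each of them $d(u,z)=2L$, while every neighbour of $u$ other than $y$ is at distance $2L+1$ from $z$. Removing the link increases each of these distances by at least $2$. The link is thus worth at least $194L$, and its price is $160L$. Hence the network is stable.

**Cost.** By (14),
$$\mathcal S\ge N\big((2L-1)bm-5L\big)\ge NLbm .$$
A star costs at most $2NW+2cN\le4Nbm$. The ratio is at least $L/4$. ∎
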